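# How cheap can a random tour be? Very large deviations of Euclidean assignment and traveling salesman problems in two dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take $N$ red and $N$ blue independent uniform points on the unit flat torus, with squared distances as edge costs. The optimal assignment cost $E_N$ has mean $\overline{E_N}\sim(\log N)/2\pi$. We prove that
$$\log \mathbb P\big(E_N\le \overline{E_N}-s\big)\sim-\frac{\Gamma(1/4)^4}{8\pi^2e^{2\gamma}}\,e^{2\pi s}$$
whenever $s\to\infty$ and $2\pi s\le\log N-C_0\log\log N$. Here $\gamma$ is Euler's constant and $C_0$ is an absolute constant. Half the cost of the bipartite traveling salesman or 2-factor problem obeys the same law, up to a bounded factor on the right. In all three problems, the cost falls to a fixed fraction $x\in(0,1)$ of its mean with probability $\exp(-N^{1-x+o(1)})$.

## 1. Why care about cheap instances?

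A courier must visit $N$ shops and $N$ homes, alternating between the two. The average cost of the best tour describes an ordinary day. It does not say how often the addresses will be so well arranged that the tour costs half as much.

Di Gioacchino's thesis [1] approaches this question from two sides. In Sec. 3.3.4, following [2], it argues that the two-dimensional bipartite traveling salesman problem (TSP) with squared distances has average cost $(\log N)/\pi$ to leading order. In Sec. 2.5 it studies *very large deviations* of a spin glass, where fluctuations above and below the typical value are suppressed at two different speeds. It suggests taking large deviations to random optimization problems, and its Sec. 5.2 asks how to find the power of $N$ in a non-standard speed.

We determine this power for the lower tail of the two-dimensional problems of the thesis, on the torus and with squared distances. The power changes continuously with the size of the deviation, so no single speed describes the tail. The result also fixes how far the formula for the average can be improved into a guarantee: for fixed $x\in(0,1)$, the lower bound $x(\log N)/\pi$ on the optimal tour fails with probability $\exp(-N^{1-x+o(1)})$, and no less often.

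The paper has the following plan.

- Sec. 2 states the results and compares them with earlier work.
- Sec. 3 solves a Gaussian model of the density fluctuations.
- Sec. 4 relates that model to the optimal cost.
- Secs. 5 and 6 prove the theorems, first for assignments and then for tours.
- Sec. 7 lists what remains open.

The longer computations are in three appendices.

## 2. The law of the lower tail

### 2.1 Three problems on the torus

Let $r_1,\dots,r_N,b_1,\dots,b_N$ be independent and uniform on $\mathbb T=\mathbb R^2/\mathbb Z^2$, with distance $d$. A red-blue edge costs its squared length. The optimal assignment cost is
$$E_N=\min_{\pi\in\mathcal S_N}\sum_{i=1}^N d(r_i,b_{\pi(i)})^2 .$$
Let $E_N^{\rm 2F}$ and $E_N^{\rm TSP}$ be the minimal costs of a 2-factor and of a Hamiltonian cycle of the complete bipartite graph. An overline denotes the average over the points. Ambrosio, Stra and Trevisan [3] proved that
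$$\overline{E_N}\sim \frac{\log N}{2\pi},\tag{1}$$
both on the torus and on the unit square. Put
$$A=\frac{\Gamma(1/4)^4}{8\pi^2e^{2\gamma}}=0.6898\ldots$$

**Theorem 1.** There is an absolute constant $C_0$ such that, for every sequence $s=s_N$ with
$$s\to\infty,\qquad 2\pi s\le\log N-C_0\log\log N,\tag{2}$$
we have
$$\log\mathbb P\big(E_N\le\overline{E_N}-s\big)=-(A+o(1))\,e^{2\pi s}.$$

**Theorem 2.** Let $\mathcal E_N$ be $E_N^{\rm 2F}/2$ or $E_N^{\rm TSP}/2$. Under (2), with $C_0+1$ in place of $C_0$,
$$Ae^{-4\pi}-o(1)\le -e^{-2\pi s}\log\mathbb P\big(\mathcal E_N\le\overline{\mathcal E_N}-s\big)\le Ae^{4\pi}+o(1).$$
For $\mathcal E_N=E_N$, $E_N^{\rm 2F}/2$ or $E_N^{\rm TSP}/2$, and each fixed $x\in(0,1)$,
$$\mathbb P\big(\mathcal E_N\le x\,\overline{\mathcal E_N}\big)=\exp\big(-N^{1-x+o(1)}\big).\tag{3}$$

The exponent has a simple heuristic explanation. A density fluctuation with wave vector $k$ contributes about $1/(2\pi^2|k|^2)$ to the cost. Saving an amount $s$ requires suppressing about $e^{2\pi s}$ of these modes, at an entropy cost of order one each.

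The constant is more delicate, because an additive error $\varepsilon$ in the cost multiplies it by $e^{2\pi\varepsilon}$. We must therefore control a cost of order $\log N$ to within $o(1)$, on events whose probability is almost exponentially small in $N$.

### 2.2 Other known results

The order $\log N$ is due to Ajtai, Komlós and Tusnády [4]. The approximation of the cost by an electrostatic energy was proposed by Caracciolo, Lucibello, Parisi and Sicuro [5]. Refinements of the mean appear in [6, 7, 8], other cost exponents in [9], and rigorous results on bipartite tours in [10].

The closest work on fluctuations is by Feng and Mordant [11]. They find the limit law of the centered cost of matching one sample to the uniform measure, which in two dimensions is a weighted series of exponential variables. Such a limit describes fixed $s$ and gives no rate when $s$ grows like $\log N$. The deviation bounds of [12] concern the upper tail, and the concentration results of [13] concern dimensions three and higher. The usual Lipschitz concentration argument bounds the probability in (3) only by a negative power of $N$. We know of no earlier determination of this lower tail.

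Several of our tools are borrowed. The Dacorogna–Moser flow was applied to random matching in [6]. The Taylor expansion in Appendix B.1 is a form of the quasi-orthogonality used in [7]. Lower bounds from Dirichlet boxes appear in [14], and Sec. 6 modifies the tour construction of [2].

## 3. A solvable warm-up: Gaussian charges

### 3.1 Cells and counts

We take $C_0=1200$, with no attempt to optimize it. Throughout, $c,C>0$ are absolute constants and $N$ is large. Given $s$ satisfying (2), set
$$L=\log N,\qquad t=2\pi Ae^{2\pi s},\qquad q=\lceil L^{50}\rceil,\qquad J=\lceil\sqrt{t/L}\rceil,$$
$$h=Jq,\qquad K=h^2,\qquad \ell=1/h,\qquad n=N/K,\qquad n_0=\lfloor n\rfloor,\qquad N_0=Kn_0 .$$
Then
$$t\to\infty,\qquad tq^2/L\le K\le4tq^2,\qquad n\ge q^{20}.\tag{4}$$
Theorem 1 asserts that the probability equals $e^{-t/2\pi+o(t)}$.

Divide $\mathbb T$ into $K$ square *cells* $S_i$ of side $\ell$, with centers $x_i$. Write $j\sim i$ if $S_j$ lies in the $3\times3$ block centered at $S_i$. For a color $\sigma\in\{r,b\}$, let $n_i^\sigma$ be the number of points in $S_i$, and put
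$$z_i^\sigma=\frac{n_i^\sigma-n}{\sqrt n},\qquad \alpha^\sigma=K\sum_i n_i^\sigma\mathbf 1_{S_i}.$$
Define potentials and an electrostatic energy by
$$-N_0\Delta F_z^\sigma=\alpha^\sigma-N,\qquad Q(z)=\frac{N_0^2}{N}\int|\nabla F_z^r-\nabla F_z^b|^2 .$$

These definitions make sense for every real vector $z$ with $\sum_i z_i^r=\sum_i z_i^b=0$. Let $\mathbb P_G$ be the standard Gaussian measure on that space. The law of $Q$ under $\mathbb P_G$ depends only on $h$, and we call its mean $\overline Q_h$. The true vector $z$ has the same covariance as the Gaussian one, so $\mathbb EQ=\overline Q_h$ as well.

### 3.2 The Gaussian tail

**Lemma 3.**

(a) For a constant $c_1$, we have $\overline Q_h=\frac1\pi\log h+c_1+o(1)$ as $h\to\infty$. If also $T\to\infty$ and $T\log h=o(h^2)$, then
$$\log\mathbb E_G\,e^{-T(Q-\overline Q_h)}=\frac T{2\pi}\Big(\log\frac T{2\pi A}-1\Big)+o(T).$$

(b) With the parameters of Sec. 3.1, and for any real sequence $\varepsilon_N\to0$,
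$$\mathbb P_G(Q\le\overline Q_h-s+\varepsilon_N)=e^{-t/2\pi+o(t)}.$$

The true counts behave in the same way as long as they have no large local anomalies. Call $z$ *regular* if it belongs to the symmetric convex set
$$\mathcal R=\big\{\|z\|_\infty\le L,\ \ \|\nabla F^\sigma_z\|_\infty\le L^2/\sqrt N\ \text{ for }\sigma=r,b\big\}.$$

**Lemma 4.** We have $\mathbb P(z\notin\mathcal R)\le e^{-cL^2}$. For any real sequence $\varepsilon_N\to0$,
$$\mathbb P(z\in\mathcal R,\ Q\le\overline Q_h-s+\varepsilon_N)=e^{-t/2\pi+o(t)}.$$

Both lemmas are proved in Appendix A.

## 4. From points to charges

### 4.1 Only the counts matter

Let $M(z)=\mathbb E[E_N\mid z]$. Given the counts, the points can be generated independently and uniformly in their cells. The function $\sqrt{E_N}$ is $\sqrt2$-Lipschitz in their coordinates, and the uniform measure on a cube of side $\ell$ is an $\ell$-Lipschitz image of a standard Gaussian measure. Hence $\sqrt{E_N}$ is conditionally sub-Gaussian with variance parameter $C/K$. In particular, its conditional mean is within $C/\sqrt K$ of $\sqrt{M(z)}$. By (4),
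$$\mathbb P\Big(\big|\sqrt{E_N}-\sqrt{M(z)}\big|>1/L\ \Big|\ z\Big)\le2e^{-cK/L^2}\le e^{-tL}.\tag{5}$$
Outside this event, $|E_N-M(z)|=o(1)$ whenever either quantity is $O(L)$.

### 4.2 A perfectly balanced reference

Place exactly $n_0$ independent uniform points of each color in every cell. Let $M_0$ be the mean optimal assignment cost of this *balanced instance*. Matching within cells and using (1) on the square gives $M_0\le CL$.

We compare every instance with a smooth deformation of the balanced one. Fix a smooth even probability density $\rho$, supported in the disc of radius $\ell/q^3$, with $\|\nabla\rho\|_1\le Cq^3/\ell$.

**Proposition 5.** Let $F^r,F^b$ be Lipschitz functions on $\mathbb T$ with $\|\nabla F^\sigma\|_\infty\le q^2/\sqrt N$. Put
$$f^\sigma=F^\sigma*\rho,\qquad f=f^r-f^b,\qquad \beta^\sigma=N_0(1-\Delta f^\sigma).$$
Then, for every vector of counts, regular or not,
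$$\Big(1+\frac1q\Big)M(z)\ge M_0+2\int f(\alpha^r-\alpha^b)-N_0\int|\nabla f|^2-\frac{CL^2}{K\sqrt n}\sum_\sigma\int|\alpha^\sigma-\beta^\sigma|-\frac Cq .$$

The factor $1/(K\sqrt n)$ is the important one. It allows the deformation to miss a small fraction of the density fluctuations at a negligible price. It comes from the translation invariance of the balanced instance, whose dual potentials have almost constant expectation.

**Proposition 6.** Uniformly over regular counts, $M(z)=M_0+Q(z)+o(1)$.

Both propositions are proved in Appendix B. Since $M$ and $Q$ are always bounded by a power of $N$, Proposition 6 and Lemma 4 give
$$\overline{E_N}=M_0+\overline Q_h+o(1).\tag{6}$$
The unknown quantity $M_0$ will therefore cancel when we subtract the mean.

## 5. Very large deviations: proof of Theorem 1

### 5.1 Cheap instances are not too rare

Choose $\varepsilon_N\downarrow0$ slowly enough. Suppose that $z$ is regular and $Q\le\overline Q_h-s-\varepsilon_N$. By Proposition 6, (5) and (6), the event $E_N\le\overline{E_N}-s$ then has conditional probability at least $1/2$. Lemma 4 gives
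$$\mathbb P(E_N\le\overline{E_N}-s)\ge e^{-t/2\pi-o(t)}.$$

### 5.2 Irregular instances do not help

For the reverse inequality, (5) and (6) reduce the task to bounding the probability of
$$M(z)\le M_0+\overline Q_h-s+o(1).\tag{7}$$
If $t\le L^{3/2}$, irregular counts have negligible probability, and Proposition 6 and Lemma 4 finish the proof.

Assume now that $t>L^{3/2}$. Irregular counts may then be far more likely than (7), so they cannot be discarded. We isolate them instead.

Group the cells into $J^2$ *boxes* of $q\times q$ cells. For a box $B$, let $F^\sigma_B$ solve $-N_0\Delta F_B^\sigma=\alpha^\sigma-N$ in $B$ with zero boundary values, and extend it by zero. Call $B$ *good* if, for both colors,
$$\max_{S_i\subset B}|z_i^\sigma|\le L^{10},\qquad N_0\int_{\partial B}|\partial_\nu F_B^\sigma|\le q^{3/2}\sqrt n,$$
where $\partial_\nu$ is the normal derivative from inside. Otherwise call it *bad*. Define
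$$Q_B=\frac{N_0^2}N\int_B|\nabla F_B^r-\nabla F_B^b|^2,\qquad 
W_B=\begin{cases}Q_B&B\text{ good},\\[2pt] -\dfrac{L^3}K\displaystyle\sum_\sigma\sum_{S_i\subset B}|z_i^\sigma|&B\text{ bad}.\end{cases}$$

We apply Proposition 5 with $F^\sigma=\sum_{B\text{ good}}F_B^\sigma$. By odd reflection and integrability of the gradient of the Green function, in a good box
$$\|\nabla F_B^\sigma\|_\infty\le Cq\ell\,\|\Delta F^\sigma_B\|_{L^\infty(B)}\le CqL^{10}/\sqrt N .$$
So this choice is allowed. Write $Z_{\rm bad}=K^{-1}\sum|z^\sigma_i|$, summed over both colors and all cells in bad boxes.

The difference $\alpha^\sigma-\beta^\sigma$ has four parts: the constant $N-N_0$, the fluctuations in bad boxes, the smoothing error in good boxes, and the smoothed boundary charges of good boxes. In that order, they give
$$\frac1{K\sqrt n}\int|\alpha^\sigma-\beta^\sigma|\le n^{-1/2}+Z_{\rm bad}+CL^{10}q^{-3}+q^{-1/2}.$$

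Next, let $F=F^r-F^b$. We have
$$\int F(\alpha^r-\alpha^b)=N_0\|\nabla F\|_2^2,\qquad\|\nabla f\|_2\le\|\nabla F\|_2,\qquad\|F-f\|_\infty\le\frac 2{qK\sqrt n}.$$
Consequently
$$2\int f(\alpha^r-\alpha^b)-N_0\int|\nabla f|^2\ge\sum_{B\text{ good}}Q_B-\frac Cq\,(L^{10}+Z_{\rm bad}).$$
Proposition 5 now yields, uniformly over all counts,
$$(1+1/q)\,M(z)\ge M_0+\sum_BW_B-o(1).$$
On the event (7) we have $M(z)=O(L)$, so (7) implies
$$\sum_BW_B\le\overline Q_h-s+o(1).$$

The counts are distributed as independent Poisson variables of mean $n$, conditioned on both totals being $N$. That condition has probability at least $c/N$. Without it, the $W_B$ are independent and identically distributed. Appendix C proves the following estimate.

**Lemma 7.** For independent Poisson counts and $t>L^{3/2}$,
$$J^2\log\mathbb E\,e^{-tW_B}\le-t(\overline Q_h-s)-\frac t{2\pi}+o(t).$$

By the exponential Markov inequality, (7) has probability at most $CN\,e^{-t/2\pi+o(t)}$. Since $\log N=o(t)$, Theorem 1 follows. ∎

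## 6. From assignments to tours: proof of Theorem 2

We claim that, for every instance with $N\ge2$,
$$2E_N\le E_N^{\rm 2F}\le E_N^{\rm TSP}\le2E_N+4.\tag{8}$$
The first two inequalities are in [1]: a bipartite 2-factor splits into two assignments, and a tour is a 2-factor.

For the third, lift each optimal pair to $r_i=m_i+\delta_i/2$ and $b_i=m_i-\delta_i/2$, with $m_i\in[0,1)^2$ and $\sum|\delta_i|^2=E_N$. Any finite family of points in the unit square has a cyclic order with $\sum|m_{i+1}-m_i|^2\le4$ [15]. Use this order.

Adding the edges $(r_i,b_{i+1})$ to the assignment gives a tour. Adding the edges $(r_{i+1},b_i)$ gives another. By the parallelogram identity,
$$|r_i-b_{i+1}|^2+|r_{i+1}-b_i|^2\le2|m_{i+1}-m_i|^2+|\delta_i|^2+|\delta_{i+1}|^2 .$$
The two tours together cost at most $4E_N+8$, which proves (8).

Thus $E_N\le\mathcal E_N\le E_N+2$, and
$$\{E_N\le\overline{E_N}-s-2\}\subset\{\mathcal E_N\le\overline{\mathcal E_N}-s\}\subset\{E_N\le\overline{E_N}-s+2\}.$$
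Theorem 1 gives the first assertion. For (3), take $s=(1-x)\overline{\mathcal E_N}$. By (1) and (8), $e^{2\pi s}=N^{1-x+o(1)}$. ∎

## 7. Conclusions

### 7.1 What was shown

On the torus with squared distances, the assignment cost has a doubly exponential lower tail throughout the range (2), with an explicit constant. Optimal tours and 2-factors have the same tail up to a bounded shift. By (3), any proposed speed gives a finite nonzero rate for at most one value of $x\in(0,1)$. The description with one speed on each side of the typical value, used in [1] for spin glasses, therefore does not carry over to these problems.

### 7.2 What remains open

- We have not determined the exact constant for tours and 2-factors. We expect it to be $A$.
- Costs much smaller than $\log\log N$ lie outside our range.
- We have not treated open boundary conditions or other powers of the distance.

## Appendix A. Calculations for the charges

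### A.1 Proof of Lemma 3

The form $Q$ is diagonal in the discrete Fourier basis. Under $\mathbb P_G$ it has the law of $\sum_{k\in I_h}\lambda_k^{(h)}g_k^2$. Here the $g_k$ are independent standard Gaussians, $I_h$ is the set of nonzero integer points of $(-h/2,h/2]^2$, and
$$\lambda^{(h)}_k=\frac{a(k/h)}{h^2},\qquad a(\theta)=\sum_{m\in\mathbb Z^2}\frac{w(\theta+m)}{2\pi^2|\theta+m|^2},\qquad w(\theta)=\prod_{j=1}^2\Big(\frac{\sin\pi\theta_j}{\pi\theta_j}\Big)^2 .$$
Since $\sum_m w(\theta+m)=1$ and $w(\theta)\ge1-C|\theta|^2$,
$$0\le\frac1{2\pi^2|\theta|^2}-a(\theta)\le C\qquad\text{on }[-\tfrac12,\tfrac12]^2\setminus\{0\}.\tag{9}$$
This difference is continuous away from zero, so Riemann sums give the expansion of $\overline Q_h$.

Put $\varphi(x)=x-\log(1+x)$, so that $0\le\varphi'(x)\le x$ for $x\geq 0$. By (9),
$$\log\mathbb E_Ge^{-T(Q-\overline Q_h)}=\frac12\sum_{k\in I_h}\varphi(2T\lambda^{(h)}_k)=\Lambda(T)+O\Big(\frac{T^2\log h}{h^2}\Big),$$
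where $\Lambda(T)=\frac12\sum_{k\ne0}\varphi\big(T/(\pi^2|k|^2)\big)$.

We use the classical value of Sierpiński's constant [16]:
$$\sum_{0<|k|\le R}\frac1{|k|^2}=\pi\log R^2+\pi\log\frac{4\pi^3e^{2\gamma}}{\Gamma(1/4)^4}+o(1).$$
Comparing the second sum below with an integral, we obtain
$$\Lambda'(T)=\frac1{2\pi^2}\sum_{k\neq0}\Big(\frac1{|k|^2}-\frac1{|k|^2+T/\pi^2}\Big)=\frac1{2\pi}\log\frac T{2\pi A}+o(1).$$
Integration proves (a).

For (b), let $V=Q-\overline Q_h+s$. By (a) and (4), for each fixed $\theta>0$,
$$t^{-1}\log\mathbb E_Ge^{-\theta tV}\to\psi(\theta)=\theta(\log\theta-1)/2\pi .$$
Markov's inequality at $\theta=1$ gives the upper bound.

For the lower bound, tilt the measure by $e^{-\theta tV}$ with $\theta>1$. Since $\psi$ is differentiable, $V$ converges in probability under the tilted measure to $-\psi'(\theta)<0$. Undoing the tilt gives
$$\mathbb P_G(V\le\varepsilon_N)\ge e^{t(\psi(\theta)-\theta\psi'(\theta))-o(t)}=e^{-\theta t/2\pi-o(t)}.$$
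Let $\theta\downarrow1$. ∎

### A.2 Proof of Lemma 4

Let $\mathcal G$ be the Green function of $\mathbb T$, and let $\Gamma_i(x)$ be the average of $\nabla\mathcal G(x-\cdot)$ over $S_i$. The standard bounds $|\nabla\mathcal G|\le C/d$ and $|D^2\mathcal G|\le C/d^2$, with $d$ the distance to the pole, give
$$|\Gamma_i(x)|\le\frac C{\ell+d(x,x_i)},\qquad|\Gamma_i(x)-\Gamma_j(x)|\le\frac{C\ell}{(\ell+d(x,x_i))^2}\quad(j\sim i).\tag{10}$$

The vector $N_0\nabla F_z^\sigma(x)=\sum_in_i^\sigma\Gamma_i(x)$ is a sum of $N$ independent centered terms. Each is bounded by $C/\ell$ and has variance at most $CL$. By Bernstein's inequality,
$$\mathbb P\big(|\nabla F^\sigma_z(x)|>L^2/(4\sqrt N)\big)\le e^{-cL^3},\qquad\mathbb P(|z_i^\sigma|>L/2)\le e^{-cL^2}.$$
When $\|z\|_\infty\le L$, the Laplacian of $F_z^\sigma$ is bounded, so its gradient is Hölder-$\frac12$ with constant $C$. A union bound over the cells and over a net of mesh $1/N$ gives $\mathbb P(z\notin\frac12\mathcal R)\le e^{-cL^2}$. The same argument applies to $\mathbb P_G$.

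Order the cells along a path of adjacent cells, and let $e_i^\sigma$ be the coordinate vectors. The possible values of $z$ lie in a translate of the lattice with basis $(e_{i+1}^\sigma-e_i^\sigma)/\sqrt n$. Let $\mathcal P$ be the fundamental parallelepiped of this basis. By (10), every $y\in\mathcal P$ satisfies
$$\|y\|_\infty\le2/\sqrt n,\qquad\|\nabla F^\sigma_y\|_\infty\le CL/\sqrt{Nn}.$$
Therefore the tiles $z+\mathcal P$ of regular lattice points cover $\frac12\mathcal R$, and $Q$ varies by $o(1)$ on each of them.

By Stirling's formula, the probability of a regular lattice point $z$ is a constant times $\exp(-|z|^2/2+O(KL^3/\sqrt n))$. The same is true of $\mathbb P_G(z+\mathcal P)$. The error is $o(t)$ by (4). Both families of probabilities sum to $1-o(1)$, so their ratio is uniformly $e^{o(t)}$.

Lemma 3(b) now gives the upper bound. For the lower bound we use the Gaussian correlation inequality [17]: $\mathbb P_G(U\cap U')\ge\mathbb P_G(U)\mathbb P_G(U')$ for symmetric convex sets $U,U'$. Take $U=\frac12\mathcal R$ and let $U'$ be a sublevel set of $Q$. ∎

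## Appendix B. Comparison with the balanced instance

For a point set $X$, write $\langle w,X\rangle=\sum_{x\in X}w(x)$. Write $E(X)$ for the optimal assignment cost of a two-colored instance $X$.

### B.1 Deforming the points

Use the notation of Proposition 5, and put $\eta=q^2/\sqrt N$ and $\epsilon=q^5/\sqrt n$. Then
$$\|\nabla f^\sigma\|_\infty\le\eta,\qquad\|D^2f^\sigma\|_\infty\le C\epsilon,\qquad\epsilon\le q^{-5},\qquad N\epsilon\eta^2\le1/q,\qquad\eta\le\ell/q^8 .$$

Let $\Phi^\sigma$ be the time-one flow of the field $\nabla f^\sigma/(1-\theta\Delta f^\sigma)$, with time $\theta\in[0,1]$. By the continuity equation, it pushes the constant density $N_0$ to $\beta^\sigma$. It moves points by at most $2\eta$.

Work in the plane, with $x'=\Phi^r(x)$ and $y'=\Phi^b(y)$. We have $x'=x+\nabla f^r(x')+O(\epsilon\eta)$, and similarly for $y'$. Hence
$$x-y=x'-y'-\nabla f(x')+O\big(\epsilon\eta+\epsilon|x'-y'|\big).$$
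Square this, and use
$$(x'-y')\cdot\nabla f(x')=f(x')-f(y')+O(\epsilon|x'-y'|^2).$$
Minimizing the resulting upper and lower bounds over lifts gives, for all $x,y\in\mathbb T$,
$$\Big|d(x',y')^2-d(x,y)^2-2f(x')+2f(y')+|\nabla f(x')|^2\Big|\le C\epsilon\big(d(x',y')^2+\eta^2\big).\tag{11}$$

### B.2 Dual potentials oscillate little

Let $X$ be an instance with equally many red and blue points. Take optimal dual variables $u_i,v_j$ for the assignment, and extend them by
$$u(x)=\min_j\,[d(x,b_j)^2-v_j],\qquad v(y)=\min_x\,[d(x,y)^2-u(x)].$$
Then
$$u(x)+v(y)\le d(x,y)^2,\qquad E(X)=\langle u,X^r\rangle+\langle v,X^b\rangle.\tag{12}$$
Let $\omega_i$ be the sum of the oscillations of $u$ and $v$ on the $5\times5$ block centered at $S_i$.

**Lemma 8.** Suppose the counts are fixed and lie in $[n/2,2n]$, and the points are independent and uniform in their cells. Then
$$\mathbb E\sum_i\omega_i^2\le CL^3\big(1+\mathbb E\,E(X)\big)/N .$$

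*Proof.* Put $\lambda=L/\sqrt N$. Subdivide the cells into equal small squares of side between $\lambda/8$ and $\lambda/4$. Except with probability $e^{-cL^2}$, every small square contains both colors. Since $\omega_i\le1$ always, the exceptional event is negligible.

Lift to the plane. Let $y(x)$ be a minimizer in the definition of $u(x)$, and put $p(x)=x-y(x)$. Then $u$ is Lipschitz and $\nabla u=2p$ almost everywhere. At a red point we may take for $y$ its partner, so that $|p|$ is the length of its edge. Comparing the minimizers at $x$ and $x'$ gives
$$(p(x)-p(x'))\cdot(x-x')\le|x-x'|^2 .$$
If $p(x)\neq0$, choose for $x'$ a red point within $\lambda/2$ of $x-\lambda p(x)/|p(x)|$. We obtain $|p(x)|\le3|p(x')|+5\lambda$.

The oscillation of $u$ on a small square is therefore at most $C\lambda(\lambda+\delta)$. Here $\delta$ is the length of the longest edge whose red endpoint is within $2\lambda$ of the square. Each edge is counted a bounded number of times, so the squares of these oscillations sum to at most $C\lambda^2(1+E(X))$.

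The effective resistance between two vertices of an $m\times m$ grid is $O(\log m)$. Equivalently, the squared oscillation of a function on the grid is at most $C\log m$ times its Dirichlet energy. Apply this to the corners of the small squares in each $5\times5$ block, and sum over blocks. The argument for $v$ is the same. ∎

### B.3 Coupling the two instances

Fix a color and drop its superscript. Let $X$ have the prescribed counts, let $Y$ be balanced, and put $Z=\Phi(Y)$ and $D_i=\int_{S_i}|\alpha-\beta|$.

**Lemma 9.** There is a coupling of $X$ and $Y$, with random variables $H_i\ge0$, such that
$$(\mathbb EH_i^2)^{1/2}\le C\sum_{j\sim i}(D_j+qn^{1/4})$$
and, for every function $w$, possibly random,
$$\Big|\langle w,X\rangle-\langle w,Z\rangle-\sum_iw(x_i)\int_{S_i}(\alpha-\beta)\Big|\le\sum_iH_i\operatorname{osc}_iw.\tag{13}$$
Here $\operatorname{osc}_i$ is the oscillation on the $3\times3$ block centered at $S_i$.

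*Proof.* Put $\alpha_i=\alpha\mathbf 1_{S_i}$, $\beta_i=\beta\mathbf 1_{\Phi(S_i)}$ and $\mu_i=\min(\alpha_i,\beta_i)$. Let $a_i$ and $a_i'$ be the masses of $\alpha_i-\mu_i$ and $\beta_i-\mu_i$. Since $\Phi$ moves points by at most $2\eta$,
$$a_i+a'_i\le D_i+CN\ell\eta=D_i+Cq^2\sqrt n,\qquad n_i-a_i=n_0-a_i'.$$

Take Poisson processes $\Pi,\Pi'$ with intensities $\sum(\alpha_i-\mu_i)$ and $\sum(\beta_i-\mu_i)$. Couple them so that their symmetric difference is Poisson with intensity $|\alpha-\beta|$. Independently, for each $i$, take an infinite independent sample from the normalized $\mu_i$, and variables
$$k_i\sim\mathrm{Bin}(n_i,a_i/n_i),\qquad k_i'\sim\mathrm{Bin}(n_0,a_i'/n_0).$$
Samples from zero measures are never needed, and $k_i=0$ if $n_i=0$.

The $i$-th group of $X$ consists of the first $n_i-k_i$ points of that sample, together with $\Pi\cap S_i$ resized to $k_i$ points. Resizing means deleting points at random or adding fresh ones from the normalized $\alpha_i-\mu_i$. Build the $i$-th group of $Z$ in the same way, from the first $n_0-k'_i$ points of the same sample and from $\Pi'\cap\Phi(S_i)$. These constructions have the required laws.

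The two resizings, and the difference between the two initial segments, involve a number of points with $L^2$ norm at most $C\sqrt{a_i+a_i'}$. So the number of points of $X\triangle Z$ in $S_i$ satisfies the bound claimed for $H_i$. Moving these points to the cell centers produces an error of the form allowed in (13).

It remains to compare the cell counts of $Z$ with their means $\int_{S_i}\beta$. For $j\ne i$, let $\xi_{ij}$ be the centered number of points that $\Phi$ carries from $S_i$ into $S_j$. It vanishes unless $j\sim i$, and its variance is at most $Cq^2\sqrt n$. The count fluctuations contribute
$$\sum_{i,j}\xi_{ij}\,\big(w(x_j)-w(x_i)\big),$$
which is again of the allowed form. ∎

We apply this coupling independently to the two colors.

### B.4 Proof of Proposition 5

Let $u,v$ be the potentials of $Y$, normalized by $\sum_iu(x_i)=0$. We choose them so that their law is invariant under translations of the cell lattice. To do so, translate $Y$ by an independent uniform lattice vector, apply a fixed measurable selection, and translate back.

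Lemma 8 and $M_0\le CL$ then give
$$(\mathbb E\omega_i^2)^{1/2}\le\frac{CL^2}{K\sqrt n},\qquad\mathbb Eu(x_i)=0 .$$
By (12), $u(x_i)+v(x_i)\le0$. Since $Y$ is balanced,
$$0\le E(Y)\le n_0\sum_i\big(u(x_i)+v(x_i)+\omega_i\big).$$
Hence $|\mathbb Ev(x_i)|\le\mathbb E\omega_i$.

Put $\tilde u=u\circ(\Phi^r)^{-1}$ and $\tilde v=v\circ(\Phi^b)^{-1}$. Their oscillations in (13) are at most $\omega_i$, and their values at $x_i$ are within $\omega_i$ of those of $u,v$. Also
$$\langle\tilde u,Z^r\rangle+\langle\tilde v,Z^b\rangle=E(Y).$$
Take expectations in (13) and use Cauchy–Schwarz. This gives
$$\mathbb E\big[\langle\tilde u,X^r\rangle+\langle\tilde v,X^b\rangle\big]\ge M_0-\frac{CL^2}{K\sqrt n}\sum_\sigma\int|\alpha^\sigma-\beta^\sigma|-CL^2qn^{-1/4}.\tag{14}$$

By (11) and (12), for all $x',y'$,
$$(1+C\epsilon)\,d(x',y')^2+C\epsilon\eta^2\ge\tilde u(x')+\tilde v(y')+2f(x')-2f(y')-|\nabla f(x')|^2 .$$
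Sum over the optimal assignment of $X$, take expectations, and insert (14). The last term is controlled by
$$\int|\nabla f|^2\alpha^r\le N_0\int|\nabla f|^2+CN\epsilon\eta^2+4\eta^2\int|\alpha^r-\beta^r| .$$
Since $\eta^2\le1/(K\sqrt n)$ and $n\ge q^{20}$, the proposition follows. ∎

### B.5 Proof of Proposition 6

Take $F^\sigma=F^\sigma_z$ and $F=F^r-F^b$. Regularity gives $Q\le CL^4$, and
$$\alpha^\sigma-\beta^\sigma=(N-N_0)+(\alpha^\sigma-\alpha^\sigma*\rho).$$
The second term vanishes at distance more than $\ell/q^3$ from the cell walls. Hence $D_i\le1+CL\sqrt n/q^3$. Moreover,
$$\int_{S_i}(\alpha^\sigma-\beta^\sigma)=n-n_0+\sum_{j\sim i,\ j\ne i}\theta_{ij}(n^\sigma_i-n^\sigma_j),\qquad 0\le\theta_{ij}=\theta_{ji}\le C/q^3.\tag{15}$$

*Lower bound.* We have
$$2\int f(\alpha^r-\alpha^b)-N_0\|\nabla f\|_2^2=N_0\|\nabla F\|_2^2-N_0\|\nabla F-\nabla f\|_2^2 .$$
The first term on the right is $QN/N_0=Q+o(1)$. The second is $o(1)$, because
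$$\|\nabla F-\nabla f\|_2\le(\ell/q^3)\|\Delta F\|_2\le CL/(q^3\sqrt N).$$
Proposition 5 gives $M\ge M_0+Q-o(1)$.

*Upper bound.* Sum (11) over the optimal assignment of $Y$ and take expectations. Since $\int f(\beta^r-\beta^b)=N_0\|\nabla f\|_2^2$,
$$(1-C\epsilon)\,\mathbb E\,E(Z)\le M_0+N_0\|\nabla f\|_2^2+C/q\le M_0+Q+o(1).$$

Now let $u,v$ be the potentials of $X$. By (12),
$$E(X)\le E(Z)+\langle u,X^r\rangle-\langle u,Z^r\rangle+\langle v,X^b\rangle-\langle v,Z^b\rangle .$$
Apply (13) and (15). The constant in (15) contributes
$$(n-n_0)\sum_i\big(u(x_i)+v(x_i)\big)\le0 .$$
Summation by parts bounds the contribution of the rest of (15) by $CL\sqrt n\,q^{-3}\sum_i\omega_i$. Lemma 8 and Cauchy–Schwarz give
$$M\le\mathbb E\,E(Z)+C\big(Lq^{-3}+qn^{-1/4}\big)L^{3/2}\sqrt{1+M}.$$
This first shows $M\le CL^4$, and then $M\le M_0+Q+o(1)$. ∎

## Appendix C. One box: proof of Lemma 7

Put $\tau=t/J^2$, so that $L/4\le\tau\le L$. The normalized Poisson counts satisfy $\mathbb Ee^{\theta z_i^\sigma}\le e^{\theta^2}$ for $|\theta|\le\sqrt n$.

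**Bad boxes.** The first condition for a good box fails with probability at most $e^{-cL^{20}}$.

For the second, let $P_i(x)$ be the average over $S_i$ of the Poisson kernel of $B$ at $x\in\partial B$. Comparison with a half-plane gives $P_i(x)\le C/(\ell+|x-x_i|)$. Hence $\ell P_i\le C$ and $\sum_i(\ell P_i)^2\le CL$. By Green's formula, the variable
$$U=\frac{N_0}{q\sqrt n}\int_{\partial B}|\partial_\nu F^\sigma_B|$$
is the average over $x\in\partial B$ of $4\,|\sum_iz^\sigma_i\,\ell P_i(x)|$. Jensen's inequality gives $\mathbb Ee^U\le2e^{CL}$, so $\mathbb P(U>\sqrt q)\le e^{-cL^{25}}$.

Thus $\mathbb P(B\text{ bad})\le e^{-cL^{20}}$. Put $\theta=2\tau L^3/q^2\le1$. Cauchy–Schwarz and the bound $\mathbb Ee^{\theta|z_i^\sigma|}\le(2e)^\theta$ give
$$\mathbb E\big[e^{-tW_B};\,B\text{ bad}\big]\le\mathbb P(B\text{ bad})^{1/2}(2e)^{\theta q^2}\le e^{-cL^{20}}.\tag{16}$$

**The Gaussian box.** Replace the $2q^2$ variables $z^\sigma_i$ of the box by independent standard Gaussians, and write $\mathbb E_G$ for their expectation. Odd reflection identifies the Dirichlet problem with the doubly odd sector of a torus of side $2/J$, divided into $2q\times2q$ cells. The nonzero eigenvalues of $tQ_B$ are therefore $4\tau\lambda_k^{(2q)}$, for $k\in\{1,\dots,q\}^2$.

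Each such $k$ arises as $(|k_1'|,|k'_2|)$ for at most four $k'\in I_{2q}$. The remaining elements of $I_{2q}$ lie on the axes. By (9), their contribution to the logarithm of the Laplace transform is of order at most $\sum_{j\ge1}\log(1+C\tau/j^2)=O(\sqrt\tau)$. Lemma 3(a), with $(T,h)$ replaced by $(4\tau,2q)$, gives
$$\log\mathbb E_Ge^{-tQ_B}\le-\tau\overline Q_{2q}+\frac\tau{2\pi}\Big(\log\frac{4\tau}{2\pi A}-1\Big)+o(\tau).$$
Since $\overline Q_{2q}=\overline Q_h-\frac1{2\pi}\log(J^2/4)+o(1)$ and $J^2\tau=2\pi Ae^{2\pi s}$, this reads
$$\log\mathbb E_Ge^{-tQ_B}\le-\tau(\overline Q_h-s)-\frac\tau{2\pi}+o(\tau).\tag{17}$$
In the other direction, Jensen's inequality gives $\mathbb E_Ge^{-tQ_B}\ge e^{-C\tau\log q}\ge e^{-L^2}$.

**Good boxes.** Consider a value of the counts in $B$ with all $|z^\sigma_i|\le L^{10}$, and the cube of side $n^{-1/2}$ centered at the corresponding vector $z$. By Stirling's formula, its Poisson probability equals the Gaussian measure of the cube times
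$$\exp\big(O(q^2L^{30}/\sqrt n)\big)=1+o(1).$$
The form $tQ_B$ has norm $O(\tau)$, so it varies on the cube by $O(\tau q^2L^{10}/\sqrt n)=o(1)$. Therefore
$$\mathbb E\big[e^{-tW_B};\,B\text{ good}\big]\le(1+o(1))\,\mathbb E_Ge^{-tQ_B}.$$

The contribution (16) is negligible compared with $\mathbb E_Ge^{-tQ_B}$. Taking logarithms, using (17) and multiplying by $J^2$ proves the lemma. ∎
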